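\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\snr}{\textnormal{\textsf{snr}}}
\newcommand{\mmse}{\textnormal{\textsf{mmse}}}
\newcommand{\IG}{I_{\mathrm G}}
\newcommand{\mG}{\mmse_{\mathrm G}}

\begin{document}

\title{Sharp Gaussian comparison\\ for Fokker-Planck channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Fokker-Planck channel $dX_t=a(X_t,t)\,dt+dW_t$, with Lipschitz drift in any dimension, to the additive Gaussian channel. If the drift contracts at rate $\kappa$, of either sign, then every input of finite variance has at most the mutual information, and every finite code has at least the error probability, that it has on the Ornstein-Uhlenbeck channel of rate $\kappa$. A Gaussian lower bound on mutual information, uniform over inputs, dimensions, and time-dependent drifts, holds exactly when the time integral of the Lipschitz constant is less than $\pi/2$. In one dimension, bounds on the slope of the drift give sharp two-sided comparisons of mutual information and mmse at all times, and hence I-MMSE inequalities for nonlinear contracting channels.
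\end{abstract}

\IEEEpeerreviewmaketitle

\section{Introduction}

Information and estimation are best understood in additive Gaussian noise. There the capacity is explicit, sharp converse bounds for codes are available, and the I-MMSE identity of Guo et al.~\cite{GSV} expresses mutual information through the error in estimating the input. A system that evolves in time is usually less simple: a nonlinear drift acts on the state while the noise is being added.

Wibisono, Jog, and Loh~\cite{WJL} proposed to treat such a system as a channel from its initial state $X_0$ to its current state $X_t$, the \emph{Fokker-Planck channel}. They showed that $I(X_0;X_t)$ decreases at a rate given by the minimum mean square error (mmse) of estimating the score of the transition density. This becomes an explicit I-MMSE relation in their three examples, each of which is a Gaussian channel in suitable coordinates. For a general drift the score is unknown, so the identity does not say how much information survives. Later work has studied the convexity of $I(X_0;X_t)$ in time~\cite{WJ,ZFGW} and its decay. In particular, for Langevin diffusions with convex potentials, Liang, Mitra, and Wibisono~\cite{LMW} obtained contraction rates, as well as an upper bound that is linear in the variance of $X_0$.

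Sharp comparisons with the Gaussian channel are known for \emph{two} starting points. They include Wang's Harnack inequality~\cite{Wang97}, its isoperimetric form~\cite{BGL}, and the bounds obtained by shifted couplings~\cite{ATW,FMTT,AC,BSA}. However, mutual information and decoding error depend on all the starting points jointly. For many points, Aishwarya and Li~\cite{AL} proved that a contraction applied \emph{before} Gaussian noise cannot increase mutual information, and Mourtada~\cite{Mou} proved the analogous statement for minimax regret. These results concern a single step. They cannot be iterated by data processing, which would discard either the earlier or the later noise.

We prove a comparison for many points and many steps, with no loss in the constant. Among channels with unit additive noise and a Lipschitz drift that contracts at a given rate, the linear one is the best for every input of finite variance and every finite code (Theorem~\ref{Thm:Main}). In particular, converse bounds for codes on the Gaussian channel apply unchanged to all these nonlinear channels. We also determine when a comparison in the opposite direction is possible. Uniformly in the dimension, it holds if the integrated Lipschitz constant of the drift is below $\pi/2$, while at $\pi/2$ a time-dependent drift can erase a bit almost entirely (Theorem~\ref{Thm:Lower}). In one dimension there is no such threshold, and the mmse can be compared as well (Theorem~\ref{Thm:Scalar}). This gives two-sided I-MMSE inequalities whose equality cases include the three examples of~\cite{WJL}.

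Section~\ref{SecBackground} recalls the Gaussian channel and fixes our assumptions. Section~\ref{SecMain} states the results, and Section~\ref{SecDiscussion} lists questions that remain. All proofs are in the Appendix.

\section{Background and problem setup}
\label{SecBackground}

\subsection{Gaussian channel and I-MMSE}

Throughout, $Z$ denotes a standard Gaussian vector independent of everything else, and all inputs have finite second moment. Write
\begin{align*}
\IG(X;s)&=I(X;\sqrt s\,X+Z),\\
\mG(X;s)&=\E\big\|X-\E[X\,|\,\sqrt s\,X+Z]\big\|^2 .
\end{align*}

\begin{theorem}[Guo et al.~\cite{GSV}]\label{Thm:GSV}
For all $s\ge0$,
\[
\IG(X;s)=\frac12\int_0^s\mG(X;r)\,dr .
\]
\end{theorem}

The integrand is continuous and nonincreasing, so $\IG(X;\cdot)$ is concave. It is strictly increasing unless $X$ is constant.

\subsection{SDEs and contraction rate}

Unless stated otherwise, the channel is
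\begin{equation}\label{Eq:SDE}
dX_t=a(X_t,t)\,dt+dW_t ,\qquad X_t\in\R^d,
\end{equation}
where $W$ is a standard Brownian motion independent of $X_0$. We assume that $a$ is continuous, and Lipschitz in $x$ uniformly over bounded time intervals. It need not be a gradient.

Given a continuous real function $\kappa$, call the drift \emph{$\kappa$-contracting} if, for all $x,y,t$,
\begin{equation}\label{Eq:Contract}
\langle a(x,t)-a(y,t),x-y\rangle\le-\kappa(t)\|x-y\|^2 .
\end{equation}
Negative values of $\kappa$ are allowed, so every drift as above is $\kappa$-contracting for some $\kappa$. Define
\begin{equation}\label{Eq:snr}
\snr_\kappa(t)=\left(\int_0^t\exp\Big(2\int_0^u\kappa(r)\,dr\Big)du\right)^{-1}.
\end{equation}
For constant $\kappa$ this equals $2\kappa/(e^{2\kappa t}-1)$, read as $1/t$ when $\kappa=0$.

The model case is the Ornstein-Uhlenbeck channel, with $a(x,t)=-\kappa(t)x$. Solving the SDE shows that its output is a fixed multiple of $\sqrt{\snr_\kappa(t)}\,X_0+Z$ in law, jointly with $X_0$. It is therefore the Gaussian channel at signal to noise ratio~\eqref{Eq:snr}.

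\section{Main results}
\label{SecMain}

We first identify a class of performance criteria for which noise can be accumulated along a nonlinear evolution. We then give the upper bound, the lower bound, and the scalar theory.

\subsection{Submodular criteria}

A \emph{criterion} is a continuous convex function $\Psi\colon[0,\infty)^N\to\R$ that is positively homogeneous of degree one and submodular:
\[
\Psi(u\vee v)+\Psi(u\wedge v)\le\Psi(u)+\Psi(v).
\]
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For distributions $P_1,\dots,P_N$ with densities $p_i$ relative to a measure $\nu$, put
\[
D_\Psi(P_1,\dots,P_N)=\int\Psi(p_1,\dots,p_N)\,d\nu .
\]
By homogeneity, this does not depend on $\nu$.

Suppose a message $M$ has positive prior $w$, and $Y\sim P_M$. The following are criteria.
\begin{enumerate}
\item The \emph{Shannon criterion}
\[
\Psi_w(u)=\sum_i w_iu_i\log\frac{w_iu_i}{\sum_jw_ju_j},
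\]
for which $D_{\Psi_w}=-H(M\,|\,Y)$. We use the same name for all $w\in(0,\infty)^N$.
\item $\Psi(u)=\max_iw_iu_i$, for which $D_\Psi$ is the optimal probability of correct decoding. The sum of the $k$ largest $w_iu_i$ gives decoding with lists of size $k$.
\item $\Psi(u)=\mathrm{sign}(\alpha-1)(\sum_iw_iu_i^\alpha)^{1/\alpha}$, for $\alpha>0$ and $\alpha\ne1$. Sibson's information of order $\alpha$ is an increasing function of $D_\Psi$.
\item For $N=2$, the functions $(u_1-\gamma u_2)_+$ with $\gamma>0$, which determine the tradeoff between the two errors of a test.
\end{enumerate}

For $x=(x_1,\dots,x_N)\in(\R^d)^N$ and $\tau>0$, let
\[
G_\Psi(x;\tau)=D_\Psi\big(\N(x_1,\tau\Id),\dots,\N(x_N,\tau\Id)\big).
\]
Taking $\nu=\N(0,\tau\Id)$ shows that $G_\Psi(x;\tau)=g_\Psi(C)$, where $C_{ij}=\langle x_i,x_j\rangle/\tau$ and
\[
g_\Psi(C)=\E\,\Psi\big((e^{\xi_i-C_{ii}/2})_{i\le N}\big),\qquad\xi\sim\N(0,C).
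\]

\begin{lemma}\label{Lem:Gauss}[Proof in Appendix~\ref{AppGauss}]
Let $C$ and $C'$ be positive semidefinite $N\times N$ matrices.
\begin{enumerate}
\item[(a)] If $C_{ii}+C_{jj}-2C_{ij}\le C'_{ii}+C'_{jj}-2C'_{ij}$ for all $i,j$, then $g_\Psi(C)\le g_\Psi(C')$ for every criterion $\Psi$.
\item[(b)] For a Shannon criterion, $g_\Psi$ is concave.
\end{enumerate}
\end{lemma}

This lemma is essentially known. Part (a) is a form of the Slepian-Kahane inequality~\cite{Kah}, with close relatives in~\cite{AL,Mou}. Part (b) is the concavity of mutual information in the matrix signal to noise ratio~\cite{PP}.

\subsection{From one step to many}

Let $x\mapsto P_x$ be a channel with inputs in a Euclidean space and a transition density. Call it \emph{$\tau$-noisy} if
\begin{equation}\label{Eq:Noisy}
D_\Psi(P_{x_1},\dots,P_{x_N})\le G_\Psi(x;\tau)
\end{equation}
for all $N$, all points $x_1,\dots,x_N$, and all criteria $\Psi$. Call it \emph{Shannon $\tau$-noisy} if~\eqref{Eq:Noisy} holds for the Shannon criteria. The key fact is that noise added at the input increases $\tau$ by its full variance.

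\begin{lemma}\label{Lem:Comp}[Proof in Appendix~\ref{AppComp}]
Let $P$ be $\tau$-noisy.
\begin{enumerate}
\item[(a)] Feeding $x+\sqrt\delta Z$ into $P$ gives a $(\tau+\delta)$-noisy channel.
\item[(b)] If $F$ is $\ell$-Lipschitz, with $\ell>0$, then feeding $F(x)$ into $P$ gives a $\tau/\ell^2$-noisy channel.
\end{enumerate}
Both statements hold with ``Shannon noisy'' in hypothesis and conclusion. In that case $F$ may be an independent random map satisfying only
\begin{equation}\label{Eq:MS}
\E\|F(x)-F(y)\|^2\le\ell^2\|x-y\|^2\quad\text{for all }x,y.
\end{equation}
\end{lemma}

To prove (a), we reveal to the receiver the noise plus a fraction of the input. What remains is a translate of a shrunken constellation, to which~\eqref{Eq:Noisy} applies with a reweighted criterion. This splitting is a many-point version of the shifted couplings of~\cite{ATW,FMTT,AC,BSA}.

\begin{theorem}\label{Thm:Chain}[Proof in Appendix~\ref{AppChain}]
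Consider the chain
\[
Y_{k+1}=F_k(Y_k)+\sqrt{\delta_k}\,Z_k,\qquad0\le k<n,
\]
with $\delta_k>0$ and $\ell_k$-Lipschitz maps $F_k$ between Euclidean spaces. The channel from $Y_0$ to $Y_n$ is $\tau$-noisy, where
\begin{equation}\label{Eq:tau}
\tau=\sum_{k=0}^{n-1}\frac{\delta_k}{(\ell_0\ell_1\cdots\ell_k)^2}.
\end{equation}
For every input, $I(Y_0;Y_n)\le\IG(Y_0;1/\tau)$. This last inequality also holds for independent random maps satisfying~\eqref{Eq:MS} with constants $\ell_k$.
\end{theorem}

The linear maps $F_k(x)=\ell_kx$ give equality. For $n=1$ and deterministic $F_0$, the information inequality is the entropic Kneser-Poulsen theorem of~\cite{AL}.

\subsection{Upper bound}

Our main result is the continuous-time comparison.

\begin{theorem}\label{Thm:Main}[Proof in Appendix~\ref{AppMain}]
If the drift in~\eqref{Eq:SDE} is $\kappa$-contracting, then for every $t>0$ the channel from $X_0$ to $X_t$ is $1/\snr_\kappa(t)$-noisy. Moreover, for every input,
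\begin{equation}\label{Eq:Main}
I(X_0;X_t)\le\IG\big(X_0;\snr_\kappa(t)\big).
\end{equation}
The Ornstein-Uhlenbeck channel gives equality for all criteria and all inputs.
\end{theorem}

For $N=2$ this is the known two-point comparison~\cite{BGL,BSA}. The hypothesis is also necessary, as it is for Harnack inequalities~\cite{Wang10}.

\begin{theorem}\label{Thm:Converse}[Proof in Appendix~\ref{AppConverse}]
Let $a$ be time-independent and $C^1$, and let $\kappa$ be constant. If~\eqref{Eq:Main} holds for all two-point inputs and all sufficiently small $t$, then $a$ is $\kappa$-contracting.
\end{theorem}

Two natural approaches to Theorem~\ref{Thm:Main} do not work. First, the nonlinear channel is in general not a degraded Gaussian channel: for a smooth time-independent scalar drift with bounded derivatives, degradedness forces the drift to be real-analytic. Second, the corresponding mmse comparison is false, already for a one-step chain with input in $\R^2$. Appendix~\ref{AppRemarks} justifies both remarks.

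\subsection{Lower bound}

Let $L$ be a continuous function such that $a(\cdot,u)$ is $L(u)$-Lipschitz, and put $\Lambda=\int_0^tL(u)\,du$.

\begin{theorem}\label{Thm:Lower}[Proof in Appendix~\ref{AppLower}]
\begin{enumerate}
\item[(a)] If $\Lambda<\pi/2$, then for every dimension and input,
\[
I(X_0;X_t)\ge\IG\Big(X_0;\frac{e^{-4\Lambda}\cos^2\Lambda}{t}\Big).
\]
\item[(b)] Let $t=1$ and $\Lambda\in[0,\pi/2]$, and let $X_0$ be uniform on $\{e_1,-e_1\}$. There is a sequence of time-dependent drifts, in dimensions tending to infinity and with this value of $\Lambda$, along which
\[
I(X_0;X_1)\to\IG(X_0;\cos^2\Lambda).
\]
For $\Lambda=\pi/2$ the limit is zero.
\end{enumerate}
\end{theorem}

Thus a bound $I(X_0;X_t)\ge\IG(X_0;c/t)$ with $c=c(\Lambda)>0$, valid for all inputs, dimensions, and drifts, exists if and only if $\Lambda<\pi/2$. The best such $c$ vanishes quadratically at the threshold. The drift in (b) rotates the input into the radius of a high-dimensional cloud of noise, where later noise hides it.

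We can combine (a) with Theorem~\ref{Thm:Main} for $\kappa=-L$ and the concavity of $\IG$. For $\Lambda<\pi/2$ and nonconstant $X_0$, this gives
\[
e^{-4\Lambda}\cos^2\Lambda\le\frac{I(X_0;X_t)}{I(X_0;X_0+W_t)}\le e^{2\Lambda}.
\]
So the ratio tends to one as $\Lambda\to0$, uniformly in the input and the dimension.

\subsection{Scalar channels and I-MMSE}

In one dimension, both bounds are sharp at all times and extend to estimation.

\begin{theorem}\label{Thm:Scalar}[Proof in Appendix~\ref{AppScalar}]
Let $d=1$, and suppose that for continuous $\kappa_1,\kappa_2$ and all $x\ne y$ and $u\ge0$,
\[
\kappa_1(u)\le-\frac{a(x,u)-a(y,u)}{x-y}\le\kappa_2(u).
\]
Put $s_j=\snr_{\kappa_j}(t)$. Then for every input,
\begin{gather*}
\IG(X_0;s_2)\le I(X_0;X_t)\le\IG(X_0;s_1),\\
\mG(X_0;s_1)\le\mmse(X_0\,|\,X_t)\le\mG(X_0;s_2).
\end{gather*}
\end{theorem}

The proof shows that the channel lies between two Gaussian channels in the order of Lehmann~\cite{Leh}.

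Now consider $dX_t=a(X_t)\,dt+\sigma(X_t)\,dW_t$ on an open interval, with $a\in C^1$ and $0<\sigma\in C^2$. Assume that a primitive $f$ of $1/\sigma$ maps the interval onto $\R$, and define
\[
k=-\sigma\Big(\frac a\sigma-\frac{\sigma'}2\Big)',\qquad
\omega_\kappa(u)=\frac{\kappa^2}{\sinh^2(\kappa u)},
\]
with $\omega_0(u)=1/u^2$.

\begin{corollary}\label{Cor:IMMSE}[Proof in Appendix~\ref{AppCor}]
Suppose $0\le\kappa_1\le k\le\kappa_2$ for constants $\kappa_1,\kappa_2$, and $\E f(X_0)^2<\infty$. With $\mathcal E(u)=\mmse(f(X_0)\,|\,X_u)$,
\[
\frac12\int_t^\infty\!\omega_{\kappa_2}\,\mathcal E\,du\le I(X_0;X_t)\le\frac12\int_t^\infty\!\omega_{\kappa_1}\,\mathcal E\,du .
\]
\end{corollary}

The quantity being estimated is an explicit function of the input, and the transition density does not appear.

\subsection{Special cases}

\subsubsection{The solvable examples}
Brownian motion has $f(x)=x$ and $k=0$. The Ornstein-Uhlenbeck process of rate $\alpha>0$ has $f(x)=x$ and $k=\alpha$. Geometric Brownian motion of volatility $\sigma_0$ has $f(x)=\sigma_0^{-1}\log x$ and $k=0$. In each case the two bounds of Corollary~\ref{Cor:IMMSE} coincide, and differentiating in $t$ returns the I-MMSE relations of~\cite{WJL}.

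\subsubsection{Coding}
Under~\eqref{Eq:Contract}, any finite code with any prior has error probability at least that of the same code on the Gaussian channel at $\snr_\kappa(t)$. The same holds for list decoding. This covers $d$ independent uses of a scalar channel, and also channels whose coordinates interact. Likewise, the capacity under any input constraint that ensures finite variance is at most the Gaussian capacity under that constraint.

\subsubsection{Langevin diffusion}
Let $a=-\nabla V$ be Lipschitz, with $\nabla^2V\succeq\kappa\,\Id$. By~\eqref{Eq:Main} and the maximum entropy property of Gaussians,
\[
I(X_0;X_t)\le\tfrac12\log\det\big(\Id+\snr_\kappa(t)\,\Cov(X_0)\big),
\]
with equality for the Ornstein-Uhlenbeck channel and Gaussian input. In our normalization, the bound in~\cite[Theorem~2]{LMW} is $\snr_\kappa(t)\,\Tr\,\Cov(X_0)$. Ours is at most half of this, and grows only logarithmically as $t\to0$. Theorem~\ref{Thm:Chain} gives corresponding bounds for the unadjusted Langevin algorithm.

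\subsection{State-dependent diffusion}

The bound on mutual information extends to the multivariate channel $dX_t=a(X_t,t)\,dt+\sigma(X_t,t)\,dW_t$ of~\cite{WJL}. Following Priola and Wang~\cite{PW}, we split off a constant part of the diffusion:
\[
\sigma\sigma^\top=\lambda\,\Id+\rho\rho^\top,\qquad\lambda>0 .
\]

\begin{theorem}\label{Thm:Mult}[Proof in Appendix~\ref{AppMain}]
Let $\sigma$ and $\rho$ satisfy the same continuity and Lipschitz assumptions as $a$. Suppose that for all $x,y,u$,
\begin{multline*}
2\langle a(x,u)-a(y,u),x-y\rangle+\|\rho(x,u)-\rho(y,u)\|_{\mathrm{HS}}^2\\
\le-2\kappa(u)\|x-y\|^2 .
\end{multline*}
Then $I(X_0;X_t)\le\IG(X_0;\snr_\kappa(t)/\lambda)$ for every input.
\end{theorem}

If $\sigma\sigma^\top$ is Lipschitz and bounded below by $\lambda'\Id$ with $\lambda'>\lambda$, then $\rho=(\sigma\sigma^\top-\lambda\Id)^{1/2}$ is Lipschitz. The hypothesis then holds for some $\kappa$.

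\section{Discussion and future work}
\label{SecDiscussion}

A one-sided bound on the drift is enough to transfer the limitations of the Gaussian channel to a nonlinear diffusion, input by input and code by code. Transferring its guarantees is a different matter, and the answer depends on the dimension.

The drifts in Theorem~\ref{Thm:Lower}(b) act during a very short interval, so $L$ has a bounded integral but a large supremum. We do not know whether drifts with a fixed Lipschitz constant can erase a bit in finite time as $d\to\infty$. Nor do we know the best constant in Theorem~\ref{Thm:Lower}(a), which lies between $e^{-4\Lambda}\cos^2\Lambda$ and $\cos^2\Lambda$.

Theorem~\ref{Thm:Mult} covers only mutual information, and its hypothesis depends on the coordinates. It would be interesting to find the intrinsic curvature condition for a many-point comparison on a Riemannian manifold. Finally, our results compare values of $I(X_0;X_t)$ and not its time derivatives, so they do not address the convexity questions raised in~\cite{WJL} and studied in~\cite{WJ,ZFGW}.

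\appendices

\section{Proofs of lemmas}

We use the following standard facts throughout the Appendix.

\emph{Semicontinuity.} The KL divergence $K(\cdot\,\|\,\cdot)$ and mutual information are lower semicontinuous under weak convergence. So is $D_\Psi$. Indeed, by Jensen's inequality, $\sum_A\Psi(P_1(A),\dots,P_N(A))\le D_\Psi$ for each finite partition of the output space. By martingale convergence, these sums tend to $D_\Psi$ along increasing partitions that generate the Borel sets. The cells can be chosen with boundaries that are null for the limiting laws, and then each sum passes to the weak limit.

\emph{Variational bound.} Let $X\sim\mu$, and suppose that $\int e^{f(x,y)}\mu(dx)=1$ for every $y$. If $f(X,Y)$ has integrable negative part, the Donsker-Varadhan inequality gives
\begin{equation}\label{Eq:DV}
I(X;Y)\ge\E f(X,Y).
\end{equation}

\emph{Euler scheme.} Put $\delta=t/n$ and $t_k=k\delta$. Under our assumptions, the Euler approximation $Y_n$ with step $\delta$ and $Y_0=X_0$ converges to $X_t$ in $L^2$. If $\ell_k^2=1-2\delta\kappa(t_k)+O(\delta^2)$ uniformly in $k$, then taking logarithms and Riemann sums gives
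\begin{equation}\label{Eq:Riemann}
\sum_{k=0}^{n-1}\frac{\delta}{(\ell_0\cdots\ell_k)^2}\longrightarrow\frac1{\snr_\kappa(t)}.
\end{equation}

\emph{Kirszbraun's theorem.} A $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space.

\subsection{Proof of Lemma~\ref{Lem:Gauss}}
\label{AppGauss}

Let $\Delta=C'-C$ and $C^\theta=C+\theta\Delta$. Put $u_i=\exp(\xi_i-C^\theta_{ii}/2)$ with $\xi\sim\N(0,C^\theta)$. Suppose $\phi$ is smooth on the open orthant, and the derivatives of $z\mapsto\phi(e^{z_1},\dots,e^{z_N})$ grow at most exponentially. Gaussian integration by parts gives
\begin{equation}\label{Eq:Interp}
\frac d{d\theta}\E\phi(u)=\E\mathcal A\phi(u),\quad
\mathcal A=\frac12\sum_{i,j}\Delta_{ij}u_iu_j\partial_{ij}.
\end{equation}

(a) First let $\Psi$ be smooth in this sense. Homogeneity gives $\sum_ju_j\partial_{ij}\Psi=0$ for each $i$. Hence
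\[
\mathcal A\Psi=-\frac14\sum_{i\ne j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\,u_iu_j\,\partial_{ij}\Psi .
\]
This is nonnegative, since submodularity means $\partial_{ij}\Psi\le0$ for $i\ne j$.

For general $\Psi$, apply this to $\Psi^\epsilon(u)=\E\Psi((u_ie^{\epsilon Z_i})_i)$, which is homogeneous and submodular. In logarithmic coordinates it is a Gaussian convolution. Since $|\Psi(u)|\le c\sum_iu_i$, it has the required smoothness and growth, and dominated convergence lets us send $\epsilon\to0$.

(b) The operator $\mathcal A$ keeps its form in the variables $v_i=w_iu_i$. Put $S=\sum_iv_i$ and $\pi=v/S$. In these variables $\partial_{ij}\Psi_w=\mathbf 1_{i=j}/v_i-1/S$, so
\[
2\mathcal A\Psi_w=\sum_i\Delta_{ii}v_i-\frac{v^\top\Delta v}{S}.
\]
The Hessian of $v^\top\Delta v/S$ is $2\tilde\Delta/S$, where
\[
\tilde\Delta_{ij}=\Delta_{ij}-(\Delta\pi)_i-(\Delta\pi)_j+\pi^\top\Delta\pi .
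\]
Since $\tilde\Delta$ is symmetric and $\tilde\Delta\pi=0$,
\[
\mathcal A^2\Psi_w=-\frac S2\sum_{i,j}\pi_i\pi_j\Delta_{ij}\tilde\Delta_{ij}
=-\frac S2\sum_{i,j}\pi_i\pi_j\tilde\Delta_{ij}^2\le0 .
\]
Applying~\eqref{Eq:Interp} twice shows that $g_{\Psi_w}(C^\theta)$ is concave in $\theta$. \qed

\subsection{Proof of Lemma~\ref{Lem:Comp}}
\label{AppComp}

Write $p(y|x)$ for the density of $P_x$. Fix points $x_1,\dots,x_N$ and a criterion $\Psi$.

(a) Let $\theta=\delta/(\tau+\delta)$, and split
\[
x_i+\sqrt\delta Z=(\theta x_i+\sqrt\delta Z)+(1-\theta)x_i .
\]
With $q_i$ the density of $\N(\theta x_i,\delta\Id)$, the new channel has densities
\[
\tilde p_i(y)=\int q_i(z)\,p\big(y\,|\,z+(1-\theta)x_i\big)\,dz .
\]
For each $z$, the function $\Psi^z(u)=\Psi(q_1(z)u_1,\dots,q_N(z)u_N)$ is a criterion. It is a Shannon criterion if $\Psi$ is.

Jensen's inequality for the sublinear function $\Psi$, followed by~\eqref{Eq:Noisy} and translation invariance of $G$, gives
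\begin{align*}
\int\Psi(\tilde p_1,\dots,\tilde p_N)\,dy
&\le\int D_{\Psi^z}\big((P_{z+(1-\theta)x_i})_i\big)\,dz\\
&\le\int G_{\Psi^z}\big((1-\theta)x;\tau\big)\,dz .
\end{align*}
By the definition of $\Psi^z$, the last integral is $D_\Psi$ evaluated at the product laws
\[
\N(\theta x_i,\delta\Id)\otimes\N((1-\theta)x_i,\tau\Id).
\]
It therefore equals $g_\Psi(C)$, where
\[
C_{ij}=\Big(\frac{\theta^2}\delta+\frac{(1-\theta)^2}\tau\Big)\langle x_i,x_j\rangle=\frac{\langle x_i,x_j\rangle}{\tau+\delta}.
\]
This is $G_\Psi(x;\tau+\delta)$, as required.

(b) Write $F(x)=(F(x_i))_i$. By~\eqref{Eq:Noisy} and Lemma~\ref{Lem:Gauss}(a),
\[
D_\Psi\big((P_{F(x_i)})_i\big)\le G_\Psi(F(x);\tau)\le G_\Psi(x;\tau/\ell^2).
\]

Now let $F$ be random and $\Psi$ a Shannon criterion. Let $C^F$ be the Gram matrix of the vectors $(F(x_i)-F(x_1))/\sqrt\tau$, which is integrable by~\eqref{Eq:MS}. Convexity of $\Psi$, the bound~\eqref{Eq:Noisy}, and Lemma~\ref{Lem:Gauss}(b) give
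\[
D_\Psi\big((\E P_{F(x_i)})_i\big)\le\E g_\Psi(C^F)\le g_\Psi(\E C^F).
\]
By~\eqref{Eq:MS},
\[
\E[C^F_{ii}+C^F_{jj}-2C^F_{ij}]\le\ell^2\|x_i-x_j\|^2/\tau .
\]
Lemma~\ref{Lem:Gauss}(a) now bounds $g_\Psi(\E C^F)$ by $G_\Psi(x;\tau/\ell^2)$. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem~\ref{Thm:Chain}}
\label{AppChain}

The last addition of noise is a $\delta_{n-1}$-noisy channel. Apply the two parts of Lemma~\ref{Lem:Comp} alternately, going backward in time. The channel from $Y_k$ to $Y_n$ is then $\tau_k$-noisy, where
\begin{equation}\label{Eq:Rec}
\tau_k=(\tau_{k+1}+\delta_k)/\ell_k^2,\qquad\tau_n=0 .
\end{equation}
The solution $\tau_0$ is~\eqref{Eq:tau}. For random maps, the same induction shows that the channel is Shannon $\tau$-noisy. In both cases $I(Y_0;Y_n)\le\IG(Y_0;1/\tau)$ whenever $Y_0$ takes finitely many values.

For a general input, choose finitely valued $Y_0^j\to Y_0$ in $L^2$, and drive all chains with the same randomness. Then $Y_n^j-Y_n\to0$ in $L^2$, so
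\[
I(Y_0;Y_n)\le\liminf_j\IG(Y_0^j;1/\tau).
\]
The identity
\[
\IG(X;s)=\frac s2\E\|X\|^2-K\big(\mathrm{law}(\sqrt sX+Z)\,\|\,\N(0,\Id)\big)
\]
shows that $\IG(\cdot\,;s)$ is upper semicontinuous on $L^2$. This completes the proof. \qed

\subsection{Proofs of Theorems~\ref{Thm:Main} and~\ref{Thm:Mult}}
\label{AppMain}

The Euler scheme for~\eqref{Eq:SDE} is the chain of Theorem~\ref{Thm:Chain}, with $\delta_k=\delta$ and $F_k(x)=x+\delta a(x,t_k)$. Let $\bar L$ be a Lipschitz constant for $a$ on $[0,t]$. By~\eqref{Eq:Contract}, for small $\delta$ we may take
\[
\ell_k^2=1-2\delta\kappa(t_k)+\delta^2\bar L^2 .
\]
Apply Theorem~\ref{Thm:Chain} and let $n\to\infty$. The left sides $D_\Psi$ and $I$ are lower semicontinuous, and the right sides $G_\Psi$ and $\IG$ are continuous in the noise level. Together with~\eqref{Eq:Riemann}, this proves Theorem~\ref{Thm:Main}. Equality for the Ornstein-Uhlenbeck channel was noted after~\eqref{Eq:snr}.

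The process in Theorem~\ref{Thm:Mult} has the same generator, and hence the same law, as the solution of
\[
dX_t=a(X_t,t)\,dt+\rho(X_t,t)\,dB_t+\sqrt\lambda\,dW_t ,
\]
where $B$ is an independent Brownian motion. The Euler scheme for this equation has $\delta_k=\lambda\delta$ and the random maps
\[
F_k(x)=x+\delta a(x,t_k)+\rho(x,t_k)(B_{t_{k+1}}-B_{t_k}).
\]
Expanding the square shows that they satisfy~\eqref{Eq:MS} with the same $\ell_k$ as above. We conclude in the same way. \qed

\subsection{Proof of Theorem~\ref{Thm:Converse}}
\label{AppConverse}

Fix a small $t$ and put $s=\snr_\kappa(t)$. Let $P_x$ be the law of $X_t$ started at $x$, and $m(x)$ its mean. Give the input mass $\epsilon$ at $x$ and mass $1-\epsilon$ at $y$. By~\eqref{Eq:Main} and Theorem~\ref{Thm:GSV},
\[
\epsilon K\big(P_x\,\|\,\epsilon P_x+(1-\epsilon)P_y\big)\le I(X_0;X_t)\le\frac{s\epsilon}2\|x-y\|^2 .
\]
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $K(P_x\|P_y)\le\frac s2\|x-y\|^2$.

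Take $x=y+hv$ with $\|v\|=1$, and use $hs\langle v,X_t\rangle$ as a test function in the Donsker-Varadhan inequality. Since $X_t$ has exponential moments, we may divide by $h^2$ and let $h\to0$. The result is
\[
2\langle v,\nabla m(y)v\rangle\le1+s\,\mathrm{Var}_y\langle v,X_t\rangle .
\]

Put $\alpha=\langle v,\nabla a(y)v\rangle$. As $t\to0$, we have $\nabla m(y)=\Id+t\nabla a(y)+o(t)$. Starting from $y$, we also have, in $L^2$,
\[
X_t=y+ta(y)+W_t+\nabla a(y)\int_0^tW_u\,du+o(t^{3/2}).
\]
So the variance above is $t+\alpha t^2+o(t^2)$. Since $st=1-\kappa t+o(t)$, the inequality becomes
\[
2+2\alpha t\le2+(\alpha-\kappa)t+o(t).
\]
Thus $\alpha\le-\kappa$ for all $y$ and $v$. Integrating along segments gives~\eqref{Eq:Contract}. \qed

\subsection{The two remarks}
\label{AppRemarks}

Suppose the scalar channel at time $t$ is a Gaussian channel followed by a fixed Markov kernel. Write $\mathcal P_t$ for its semigroup. Then $\mathcal P_tg$ is a Gaussian convolution of a bounded function, and hence real-analytic, for every bounded $g$. Choose a smooth, nonconstant, nondecreasing $g$ whose derivative has compact support. Then $(\mathcal P_tg)'>0$, and
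\[
a\,(\mathcal P_tg)'=\mathcal P_t\big(\tfrac12g''+ag'\big)-\tfrac12(\mathcal P_tg)'' .
\]
The right side is real-analytic, so $a$ is too.

For the second remark, let $X$ equal $(-1,0)$ with probability $\frac12$, and each of $(1,\pm\frac12)$ with probability $\frac14$. For any map $F$, expanding the posterior mean as $s\to0$ gives
\begin{multline*}
\mmse(X\,|\,\sqrt sF(X)+Z)\\
=\Tr\,\Cov(X)-s\|\Cov(X,F(X))\|_{\mathrm{HS}}^2+o(s).
\end{multline*}
The squared norm is $65/64$ for the identity map, and $17/16$ for the $1$-Lipschitz map $F(x)=\|x-(-1,0)\|$. For small $s$, this contraction therefore strictly lowers the mmse.

\section{Proof of Theorem~\ref{Thm:Lower}}
\label{AppLower}

\subsection{The lower bound}

Write $X_t^x$ for the solution started at $x$. Put $m(x)=\E X_t^x$, $c=e^{-\Lambda}\cos\Lambda$, and $\tau=te^{2\Lambda}$.

\emph{Step 1: the means stay apart.} For $x\ne y$, drive both solutions with the same noise and let $\xi_u=X_u^x-X_u^y$. Then $\|\dot\xi_u\|\le L(u)\|\xi_u\|$, so
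\[
e^{-\Lambda}\|\xi_0\|\le\|\xi_t\|\le e^\Lambda\|\xi_0\| .
\]
The unit vector $\xi_u/\|\xi_u\|$ has speed at most $L(u)$, so the angle between $\xi_t$ and $\xi_0$ is at most $\Lambda<\pi/2$. Hence $\langle\xi_t,\xi_0\rangle\ge c\|\xi_0\|^2$. Taking expectations gives
\begin{equation}\label{Eq:Means}
c\|x-y\|\le\|m(x)-m(y)\|\le e^\Lambda\|x-y\| .
\end{equation}

\emph{Step 2: the fluctuations are dominated in convex order.} We claim that for every convex $\phi$ of at most quadratic growth,
\begin{equation}\label{Eq:Cx}
\E\phi(X_t^x-m(x))\le\E\phi(\sqrt\tau Z).
\end{equation}
The argument is a standard martingale comparison, in the spirit of~\cite{Haj}.

Let $\Theta$ be an $\ell$-Lipschitz map between Euclidean spaces, and $B$ a Brownian motion. It\^o's formula gives
\[
\Theta(B_1)-\E\Theta(B_1)=\int_0^1H_r\,dB_r ,
\]
where $H_r$ is the Jacobian of $z\mapsto\E\Theta(z+\sqrt{1-r}Z)$ at $B_r$. Thus $H_rH_r^\top\preceq\ell^2\Id$. With an independent Brownian motion $B'$, add the term $\int_0^1(\ell^2\Id-H_rH_r^\top)^{1/2}dB'_r$. This term has mean zero given $B$, and by L\'evy's characterization the sum has the law of $\ell Z$. Jensen's inequality gives
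\[
\E\phi\big(\Theta(B_1)-\E\Theta(B_1)\big)\le\E\phi(\ell Z).
\]

The Euler approximation of $X_t^x$ is a function of $(Z_0,\dots,Z_{n-1})$. By Cauchy-Schwarz, its Lipschitz constant is at most $\sqrt t\prod_k(1+\delta L(t_k))$, which tends to $\sqrt\tau$. Passing to the limit in $L^2$ proves~\eqref{Eq:Cx}.

\emph{Step 3: a Gaussian decoding metric.} We use the metric of a nearest neighbor decoder, as in~\cite{Lap}. Let $\mu$ be the law of $X_0$, and define
\[
\phi_x(z)=\log\int e^{(\|z\|^2-\|z+m(x)-m(x')\|^2)/(2\tau)}\,\mu(dx').
\]
The exponent is affine in $z$, so $\phi_x$ is convex. With $\bar m=\E m(X_0)$, Jensen's inequality and a trivial upper bound give
\[
\frac{2\langle z,\bar m-m(x)\rangle-\E\|m(X_0)-m(x)\|^2}{2\tau}\le\phi_x(z)\le\frac{\|z\|^2}{2\tau}.
\]
Hence all the expectations below are finite.

The function $f(x,y)=-\phi_x(y-m(x))$ is the information density of the channel $x\mapsto m(x)+\sqrt\tau Z$ with input law $\mu$. In particular, $\int e^{f(x,y)}\mu(dx)=1$. By~\eqref{Eq:DV} and~\eqref{Eq:Cx},
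\begin{align*}
I(X_0;X_t)&\ge-\E\phi_{X_0}\big(X_t-m(X_0)\big)\\
&\ge-\E\phi_{X_0}(\sqrt\tau Z)=\IG(m(X_0);1/\tau).
\end{align*}

By~\eqref{Eq:Means} and Kirszbraun's theorem, there is a $1$-Lipschitz map $F$ with $F(m(x))=cx$ for all $x$. Theorem~\ref{Thm:Chain} with $n=1$ then gives
\[
\IG(m(X_0);1/\tau)\ge\IG(X_0;c^2/\tau).
\]
Since $c^2/\tau=e^{-4\Lambda}\cos^2\Lambda/t$, this proves (a).

\subsection{The example}

We work in $\R\times\R^n$ with $n\ge16$, and write $X_0=(S,0)$ with $S=\pm1$. Set
\[
\epsilon=n^{-1/2},\qquad R=\sqrt{\epsilon n}\ge2,\qquad\eta=n^{-2}.
\]
All constants in $O(\cdot)$ are absolute.

Consider points $(p,rU)$ with $r>0$, $|p|\le r$, and $U$ a unit vector. On this set, define
\[
v(p,rU)=(R-r,\;pU).
\]
For two such points $y$ and $y'$,
\begin{align*}
\|y-y'\|^2&=(p-p')^2+(r-r')^2+rr'\|U-U'\|^2,\\
\|v(y)-v(y')\|^2&=(p-p')^2+(r-r')^2+pp'\|U-U'\|^2 .
\end{align*}
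So $v$ is $1$-Lipschitz, and we extend it to the whole space by Kirszbraun's theorem.

Let $T$ be the flow of $v$ for time $\Lambda$, which is $e^\Lambda$-Lipschitz. The curve $\theta\mapsto(S\cos\theta,(R+S\sin\theta)U)$ stays in the set above and solves $\dot y=v(y)$. Therefore
\begin{equation}\label{Eq:Rot}
T(S,RU)=\big(S\cos\Lambda,\,(R+S\sin\Lambda)U\big).
\end{equation}
The drift is $a(y,u)=L(u)v(y)$, where $L\ge0$ is continuous, is supported in $[\epsilon,\epsilon+\eta]$, and has integral $\Lambda$.

At time $\epsilon$, we have $X_\epsilon=(S+\sqrt\epsilon Z_1,\sqrt\epsilon\,\zeta)$ with $\zeta\sim\N(0,\Id_n)$. Put $U=\zeta/\|\zeta\|$. Since $\E\big|\|\zeta\|-\sqrt n\big|=O(1)$,
\begin{gather*}
\E\|X_\epsilon-(S,RU)\|=O(\sqrt\epsilon),\\
(R+1)\,\E\|U-\zeta/\sqrt n\|=O(\sqrt\epsilon).
\end{gather*}
Gronwall's inequality gives
\[
\|X_{\epsilon+\eta}-T(X_\epsilon)\|\le e^\Lambda\sup_{u\le\eta}\|W_{\epsilon+u}-W_\epsilon\| ,
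\]
and the right side has mean $O(\sqrt{n\eta})=O(\epsilon)$. Combining these estimates with~\eqref{Eq:Rot}, we get
\[
\E\Big\|X_{\epsilon+\eta}-\Big(S\cos\Lambda,\frac{R+S\sin\Lambda}{\sqrt n}\,\zeta\Big)\Big\|=O(\sqrt\epsilon).
\]

After time $\epsilon+\eta$, the channel only adds Gaussian noise of variance $\beta=1-\epsilon-\eta$. The laws $\N(y,\beta\Id)$ and $\N(y',\beta\Id)$ are within $\|y-y'\|/\sqrt\beta$ in total variation. So, given $S$, the law of $X_1$ is within $O(\sqrt\epsilon)$ in total variation of
\[
\N(S\cos\Lambda,\beta)\otimes\N(0,\beta_S\Id_n),
\]
where $\beta_S=\beta+(R+S\sin\Lambda)^2/n$.

Now $|\beta_{1}-\beta_{-1}|\le4R/n$. The KL divergence between the two possible second factors is therefore $O(R^2/n)=O(\epsilon)$. By Pinsker's inequality, the conditional law of $X_1$ is within $o(1)$ of $\N(S\cos\Lambda,1)\otimes Q_n$, where $Q_n$ does not depend on $S$. For a binary input, mutual information is uniformly continuous in total variation, whatever the output space. Hence $I(X_0;X_1)\to\IG(S;\cos^2\Lambda)$, which proves (b). \qed

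\section{Proofs for scalar channels}

Let $\Phi$ be the standard normal distribution function. We need two lemmas. The second is a version of Lehmann's argument~\cite{Leh}.

\begin{lemma}\label{Lem:Slope}
Suppose all difference quotients of $q\colon\R\to\R$ lie in $[\alpha,\beta]\subset(0,\infty)$. Then those of
\[
\tilde q(x)=\Phi^{-1}\big(\E\Phi(q(x+\sqrt\delta Z))\big)
\]
lie in $[(\alpha^{-2}+\delta)^{-1/2},(\beta^{-2}+\delta)^{-1/2}]$.
\end{lemma}

\begin{proof}
Fix $x_0$ and let $\xi\sim\N(x_0,\delta)$. Choose $c$ such that $g(z)=\Phi(q(z))-\Phi(\alpha z+c)$ satisfies $\E g(\xi)=0$. Then $g$ has a zero $z_0$. Since $q(z)-\alpha z$ is nondecreasing, $g(z)(z-z_0)\ge0$ for all $z$.

For $x>x_0$, the likelihood ratio $\lambda$ of $\N(x,\delta)$ to $\N(x_0,\delta)$ is increasing. Therefore
\[
\E g(x+\sqrt\delta Z)=\E\big[g(\xi)(\lambda(\xi)-\lambda(z_0))\big]\ge0 .
\]
This says that $\tilde q(x)\ge(\alpha x+c)/\sqrt{1+\delta\alpha^2}$, with equality at $x=x_0$, and so proves the lower bound. The upper bound follows by using $\beta$ in place of $\alpha$, which reverses the signs.
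\end{proof}

\begin{lemma}\label{Lem:Lehmann}
Let $Y'=h(X,Y)$, where $h$ is measurable, and is continuous and nonincreasing in its first argument. Suppose $e(z)=\E[X\,|\,Y'=z]$ has a continuous nondecreasing version on $\R$. Then
\[
\mmse(X\,|\,Y)\le\mmse(X\,|\,Y').
\]
If $Y'\sim\N(\sqrt sX,1)$ given $X$, then also $I(X;Y)\ge\IG(X;s)$.
\end{lemma}

\begin{proof}
For each $y$, the function $x\mapsto x-e(h(x,y))$ is an increasing bijection of $\R$. Let $\hat x=\hat x(y)$ be its zero and $r=r(y)=h(\hat x,y)$, so that $e(r)=\hat x$. Both are measurable in $y$.

If $x\ge\hat x$, then $h(x,y)\le r$, and $e\le\hat x\le x$ on $[h(x,y),r]$. If $x\le\hat x$, all these inequalities are reversed. In either case $|x-\hat x|\le|x-e(h(x,y))|$, which proves the first claim.

In the Gaussian case, let $f(x,z)$ be the information density of $(X,Y')$. It satisfies $\partial_zf=\sqrt s\,(x-e(z))$. The same two cases then give $f(x,r)\ge f(x,h(x,y))$. By~\eqref{Eq:DV},
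\[
I(X;Y)\ge\E f(X,r(Y))\ge\E f(X,Y')=\IG(X;s).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Scalar}}
\label{AppScalar}

The upper bound on $I(X_0;X_t)$ is Theorem~\ref{Thm:Main}. For the other bounds, consider the Euler scheme. Its maps $F_k$ have difference quotients between $1-\delta\kappa_2(t_k)$ and $1-\delta\kappa_1(t_k)$, which are positive for small $\delta$. Define
\[
q_n(x,y)=\Phi^{-1}\big(\mathbb P(Y_n>y\,|\,Y_0=x)\big).
\]
For the last step alone, the corresponding function is $(F_{n-1}(x)-y)/\sqrt\delta$. Each earlier step applies the operation of Lemma~\ref{Lem:Slope} and then composes with $F_k$. The inverse squares of the two slope bounds therefore obey the recursion~\eqref{Eq:Rec}. By~\eqref{Eq:Riemann}, the difference quotients of $q_n(\cdot,y)$ lie in $[\sqrt{s_{2,n}},\sqrt{s_{1,n}}]$, where $s_{j,n}\to s_j$.

\emph{Comparison with $s_2$.} The drift has linear growth, so by Girsanov's theorem the law of $X_t^x$ is equivalent to Lebesgue measure. Hence $q_n$ converges pointwise to
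\[
q(x,y)=\Phi^{-1}\big(\mathbb P(X_t^x>y)\big),
\]
and $-q(x,X_t^x)$ is standard normal. The function $h(x,y)=\sqrt{s_2}\,x-q(x,y)$ is Lipschitz and nonincreasing in $x$. Given $X_0$, we have $h(X_0,X_t)\sim\N(\sqrt{s_2}X_0,1)$.

The posterior mean in a Gaussian channel is continuous and nondecreasing. So Lemma~\ref{Lem:Lehmann} gives both $I(X_0;X_t)\ge\IG(X_0;s_2)$ and $\mmse(X_0\,|\,X_t)\le\mG(X_0;s_2)$.

\emph{Comparison with $s_1$.} Fix $n$, and put $s=s_{1,n}$ and $Y=\sqrt sX_0+Z$. The function $q_n$ is jointly continuous, and $q_n(x,\cdot)$ is a decreasing bijection of $\R$. Define the continuous function $h$ by
\[
q_n(x,h(x,y))=\sqrt s\,x-y .
\]
Since $q_n$ has slope at most $\sqrt s$ in $x$, the function $h$ is nonincreasing in $x$. Moreover, $(X_0,h(X_0,Y))$ has the law of $(X_0,Y_n)$.

Each $F_k$ is increasing, so each one-step transition density has a monotone likelihood ratio. This property is preserved under composition of kernels~\cite{Kar}. The $n$-step density is also positive, bounded, and continuous. Hence $\E[X_0\,|\,Y_n=z]$ is continuous and nondecreasing in $z$, and Lemma~\ref{Lem:Lehmann} gives
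\[
\mG(X_0;s_{1,n})\le\mmse(X_0\,|\,Y_n).
\]

For every bounded continuous estimator $g$, we have $\E(X_0-g(Y_n))^2\to\E(X_0-g(X_t))^2$. Such estimators are dense in $L^2$, so
\[
\limsup_n\mmse(X_0\,|\,Y_n)\le\mmse(X_0\,|\,X_t).
\]
Letting $n\to\infty$ gives the remaining inequality. \qed

\subsection{Proof of Corollary~\ref{Cor:IMMSE}}
\label{AppCor}

By It\^o's formula, $V_t=f(X_t)$ solves $dV_t=\tilde a(V_t)\,dt+dW_t$, where $\tilde a\circ f=a/\sigma-\sigma'/2$. Thus $\tilde a'\circ f=-k$, and Theorem~\ref{Thm:Scalar} applies to $V$. Since $f$ is a bijection, $I(X_0;X_t)=I(V_0;V_t)$ and $\mathcal E(u)=\mmse(V_0\,|\,V_u)$.

For constant $\kappa\ge0$, the function $\snr_\kappa$ decreases to zero and has derivative $-\omega_\kappa$. A change of variables in Theorem~\ref{Thm:GSV} gives
\[
\IG(V_0;\snr_\kappa(t))=\frac12\int_t^\infty\!\omega_\kappa(u)\,\mG(V_0;\snr_\kappa(u))\,du .
\]
By Theorem~\ref{Thm:Scalar}, for $\kappa=\kappa_1$ the left side is at least $I(X_0;X_t)$, and the mmse on the right is at most $\mathcal E(u)$. For $\kappa=\kappa_2$ both inequalities are reversed. This proves the two bounds. \qed

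\end{document}
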